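\documentclass{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathfrak{Q}}
\newcommand{\LL}{\mathcal{L}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{hyp}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\title{A short proof of the risk equivalents for ridge regression with random features and a variance profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dabo and Bigot have given deterministic equivalents for the training and test risks of random feature ridge regression when the predictors have a variance profile. Their argument goes through traffic probability and an operator-valued analysis of a linearization. We give a direct and elementary proof. The test points are added to the training set with a small weight, so that both risks become derivatives of one resolvent trace. This trace is computed by applying a single leave-one-out lemma twice. The proof needs fewer assumptions and gives the rate $n^{-1/4+\delta}$. It also shows that the original statement has to be corrected: besides some misprinted constants, one term of the test risk is wrong, already for a linear activation and iid Gaussian data. We prove the corrected theorem in the full generality of the original one.
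\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a regression problem with training data $(y_i,x_i)_{1\le i\le n}$ in $\RR\times\RR^p$. The random features (RF) model \cite{RR} predicts the response at a point $x$ by $\theta^\top h(Wx/\sqrt p)$. Here $W$ is an $m\times p$ random matrix, the activation function $h$ acts entrywise, and only $\theta\in\RR^m$ is fitted. For identically distributed predictors, the risks of this model are well understood when $n$, $p$ and $m$ are of the same order, see e.g.\ \cite{AP,MM}.

Heterogeneous data, such as samples from a mixture, can be modelled by giving each entry of the design matrix its own variance. Linear ridge regression with such a variance profile is studied in \cite{BDM,HYLA}, and RF ridge regression by Dabo and Bigot \cite{DB}. Their main result \cite[Theorem 3.3]{DB} expresses the training and test risks through a matrix fixed-point equation. The purpose of this paper is to prove that result, after a necessary correction, by a much shorter route.

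\subsection{Main contributions and related works}

\subsubsection{Ridge regression with random features and a variance profile}

The training and test designs are
$$
X=(\gamma_{ij}X'_{ij})\in\RR^{n\times p},\qquad \tilde X=(\tilde\gamma_{ij}\tilde X'_{ij})\in\RR^{\tilde n\times p},
$$
where the $\gamma_{ij}$ and $\tilde\gamma_{ij}$ are deterministic. Each of $X'$, $\tilde X'$ and $W$ has iid centered entries of variance one. The responses are $Y=X\beta_*+\varepsilon$ and $\tilde Y=\tilde X\beta_*+\tilde\varepsilon$. The vectors $\beta_*$ and $(\varepsilon,\tilde\varepsilon)$ are centered, with covariance matrices $\frac{\alpha^2}{p}I_p$ and $\sigma^2I_{n+\tilde n}$, and $X',\tilde X',W,\beta_*,(\varepsilon,\tilde\varepsilon)$ are independent. With $H=h(WX^\top/\sqrt p)$ and $\tilde H=h(W\tilde X^\top/\sqrt p)$, put
$$
\LL(\theta)=\frac1n\|Y-H^\top\theta\|^2,\qquad \tilde\LL(\theta)=\frac1{\tilde n}\|\tilde Y-\tilde H^\top\theta\|^2 .
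$$
For a fixed $\lambda>0$, the estimator and its risks are
$$
\hat\theta_\lambda=\argmin_{\theta\in\RR^m}\big\{\LL(\theta)+\lambda\|\theta\|^2\big\},\qquad
E_{train}(\lambda)=\EE\,\LL(\hat\theta_\lambda),\qquad E_{test}(\lambda)=\EE\,\tilde\LL(\hat\theta_\lambda).
$$

\subsubsection{Test points as training points of small weight}

The proof in \cite{DB} has two stages. First, $H$ is replaced by a Gaussian ``linear-plus-chaos'' matrix, using the traffic theorem of \cite{DM}. This gives the so-called lozenge equivalents. Then the Gaussian model is linearized into a $4\times4$ block matrix, whose resolvent is analyzed by adapting \cite{BM}. This gives the deterministic, or square, equivalents.

We use neither stage. Both risks are derivatives of the optimal value
\begin{equation}\label{eq:Phi}
\Phi(\nu,t)=\EE\min_{\theta\in\RR^m}\Big\{\frac1\nu\LL(\theta)+t\tilde\LL(\theta)+\|\theta\|^2\Big\},\qquad \nu>0,\ t\ge0,
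\end{equation}
at $(\nu,t)=(\lambda,0)$. This value is a trace containing only one resolvent, that of the Gram matrix of the pooled training and test features. Given the data, this Gram matrix is a sum of $m$ independent rank-one terms, and a leave-one-out lemma removes $W$. What remains is a sum of $p$ independent rank-one terms, one for each column of the design, and the same lemma removes the data. Every random matrix that we invert is real and positive definite, and no product of two resolvents has to be approximated.

\subsubsection{Corrections to the statement}

As printed, \cite[Theorem 3.3]{DB} is false. Apart from misprinted constants, its test risk replaces a product of two resolvent blocks by the product of their deterministic equivalents. In the example of Section~\ref{sec:example}, this causes an error of $\alpha^2/4$ in the limit. Theorem~\ref{thm:main} below is the corrected statement, written with the same matrix fixed-point equation, and Remark~\ref{rem:corr} lists all the changes.

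\subsubsection{Earlier work on which the proof draws}

Conditioning on the data to make the features independent is the approach of Louart, Liao and Couillet \cite{LLC}. The resulting reduction to kernel ridge regression is studied in \cite{Jacot}. The linear approximation of the kernel goes back to \cite{EK}, and it is combined with iterated Marchenko--Pastur arguments in \cite{FW,SCDL}. Besides \cite{DB}, the closest result is that of Latourelle-Vigeant and Paquette \cite{LVP}, who compute the test error given the training and test data. They assume a Lipschitz activation, which excludes nonlinear polynomials, and they rely on a Dyson equation for a correlated linearization.

Lemma~\ref{lem:loo} is a quantitative version of the classical argument of Bai and Zhou \cite{BZ}; see \cite{HLN} for variance profiles and \cite{MaM} for local laws under concentration of quadratic forms. The comparison of ratios used for stability comes from Yates's interference functions \cite{Yates}, which were applied to deterministic equivalents in \cite{CHD}. Perturbing the training objective in order to reach the test error is a known device, used for instance by Hu and Lu \cite{HL}. What we add is the combination of these ideas with the pooled sample. The required estimates are proved here, and no random matrix limit theorem is quoted.

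\subsection{Organization of the paper}

Section~\ref{sec:notation} contains the assumptions and the general inequalities that we use. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:example} works out the counterexample. A deterministic lemma on the fixed-point system is proved in the Appendix.

\section{Notation and preliminaries}\label{sec:notation}

The ratios $p/n$, $m/n$ and $\tilde n/n$ stay in a compact subset of $(0,\infty)$ as $n\to\infty$. Constants $c,C>0$ do not depend on $n$.

\begin{hyp}\label{hyp:moments}
The moments of each order of the entries of $X'$, $\tilde X'$ and $W$ are bounded uniformly in $n$.
\end{hyp}

\begin{hyp}\label{hyp:h}
The function $h$ is a fixed odd polynomial.
\end{hyp}

\begin{hyp}\label{hyp:profile}
For some constants $\gamma,s>0$, one has $|\gamma_{ij}|,|\tilde\gamma_{ij}|\le\gamma$ for all $i,j$, and $\frac1p\sum_j\gamma_{ij}^2=\frac1p\sum_j\tilde\gamma_{ij}^2=s^2$ for all $i$.
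\end{hyp}

These conditions follow from Assumptions 1.1 and 2.1--2.3 of \cite{DB}, whose tail condition is understood to cover the test sample as well. We need neither the factorization of the profiles in their Assumption 2.3 nor the operator norm bounds of their Assumption 2.4. For $\xi\sim\mathcal N(0,1)$, set
\begin{equation}\label{eq:ab}
a=\theta_{lin}(h)=\EE\,h'(s\xi),\qquad b^2=\theta_{chaos}^2(h)=\EE\,h(s\xi)^2-a^2s^2\ge0 .
\end{equation}
We also set $\tilde d_j=\frac1{\tilde n}\sum_i\tilde\gamma_{ij}^2$, $\tilde d=(\tilde d_j)_{j\le p}$ and $\tilde D=\diag(\tilde d)$.

The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. We put $\tr=\frac1n\Tr$, whatever the size of the matrix. For a random variable $U$, the notation $U\prec u_n$, or $U=O_\prec(u_n)$, means that
$$
\|U\|_{L^k}\le C_{k,\delta}\,n^\delta u_n\qquad\text{for all }k\ge1\text{ and }\delta>0,
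$$
uniformly in any indices on which $U$ depends. Such bounds can be added and multiplied. They are preserved by conditional expectations and by maxima over polynomially many indices.

Three general inequalities will be used.
\begin{itemize}
\item[-] \emph{Efron--Stein} \cite[Chapter 3]{BLM}. If $Z$ is a function of independent variables, and $Z_l$ is a function of all of them except the $l$-th, then $\Var Z\le\sum_l\EE(Z-Z_l)^2$.
\item[-] \emph{Marcinkiewicz--Zygmund} \cite[Chapter 15]{BLM}. For independent centered $U_l$ and $k\ge2$, one has $\|\sum_lU_l\|_{L^k}^2\le C_k\sum_l\|U_l\|_{L^k}^2$.
\item[-] \emph{Matrix Rosenthal} \cite[Theorem A.1]{CGT}. For independent positive semi-definite $d\times d$ matrices $P_l$, with $d\ge3$, and for $k\ge1$,
\begin{equation}\label{eq:rosenthal}
\Big(\EE\Big\|\sum_lP_l\Big\|^k\Big)^{1/k}\le2\Big\|\sum_l\EE P_l\Big\|+C_k\log d\,\Big(\EE\max_l\|P_l\|^k\Big)^{1/k}.
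\end{equation}
\end{itemize}

\section{Main results}\label{sec:results}

\subsection{Reduced and lozenge asymptotic equivalents}

Let $z=(z_1,z_2,z_3,z_4)\in\CC\times\CC\times\CC^p\times\CC$ be a parameter. We consider the following system in the unknowns $q_1,\dots,q_n$ and $r$:
\begin{equation}\label{eq:system}
\frac1{q_i}=\lambda-z_1+\frac mn\,b^2r+\frac{a^2}n\sum_{j=1}^p\gamma_{ij}^2\,\rho g_j,\qquad
\frac1r=1+z_2+\frac{b^2}n\sum_{i=1}^nq_i+\frac{a^2}p\sum_{j=1}^p\tau_jg_j,
\end{equation}
where
\begin{equation}\label{eq:aux}
\tau_j=z_{3,j}+\frac1n\sum_{i=1}^n\gamma_{ij}^2q_i,\qquad \rho=\frac mp\,r-z_4,\qquad g_j=\frac1{1+a^2\rho\tau_j}.
\end{equation}

\begin{lem}\label{lem:fixed}
For $z=0$, the system \eqref{eq:system} has a unique positive solution. It extends to a locally unique holomorphic solution on a polydisc $\|z\|_\infty<c$, on which $q_i,r,\tau_j,\rho,g_j$ are bounded by $C$. If $z$ is real, then $q_i,r>0$. If all coordinates of $z$ have positive imaginary part, then $\im q_i>0>\im r$.
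\end{lem}

The proof is a contraction argument, given in the Appendix. Define
$$
\Psi(z)=\frac{\sigma^2}n\sum_{i=1}^nq_i+\frac{\alpha^2}p\sum_{j=1}^p\tau_jg_j ,
$$
and write $\partial_k=\partial/\partial z_k$ for $k=1,2,4$, and $\partial_3=\sum_j\tilde d_j\,\partial/\partial z_{3,j}$.

The lozenge equivalents $E^\lozenge_{train}$ and $E^\lozenge_{test}$ of \cite{DB} are the risks in a surrogate model. In this model $X',\tilde X',W$ are Gaussian, and $H,\tilde H$ are replaced by $aWX^\top/\sqrt p+bZ$ and $aW\tilde X^\top/\sqrt p+b\tilde Z$, where $Z,\tilde Z$ are further independent standard Gaussian matrices.

\begin{thm}\label{thm:reduced}
Under Assumptions \ref{hyp:moments} to \ref{hyp:profile}, for every $\delta>0$,
\begin{align*}
E_{train}(\lambda)&=\lambda^2\partial_1\Psi(0)+O(n^{-1/4+\delta}),\\
E_{test}(\lambda)&=\sigma^2+b^2\partial_2\Psi(0)+\partial_3\Psi(0)+O(n^{-1/4+\delta}).
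\end{align*}
The same estimates hold for $E^\lozenge_{train}(\lambda)$ and $E^\lozenge_{test}(\lambda)$.
\end{thm}

In particular, the lozenge approximation \cite[Theorem 3.1]{DB}, with $\theta_{chaos}$ as in \eqref{eq:ab}, is obtained as a by-product.

\subsection{Square asymptotic equivalents}

We now rewrite Theorem~\ref{thm:reduced} in the form used in \cite{DB}. Matrices of size $N=n+m+2p$ are divided into blocks of sizes $n,m,p,p$. With $\Gamma=(\gamma_{ij}^2)$, and $\mathbf 1$ denoting a block of ones, let
$$
C_N=\begin{pmatrix}0&0&0&0\\0&-I_m&0&0\\0&0&0&-I_p\\0&0&-I_p&0\end{pmatrix},\qquad
S=\begin{pmatrix}0&\frac{b^2}n\mathbf 1&\frac{a^2}n\Gamma&0\\ \frac{b^2}n\mathbf 1&0&0&\frac1p\mathbf 1\\ \frac{a^2}n\Gamma^\top&0&0&0\\0&\frac1p\mathbf 1&0&0\end{pmatrix},\qquad
\mathcal R_N(M)=\diag\Big(\sum_lS_{kl}M_{ll}\Big)_{k\le N}.
$$
For a diagonal matrix $\Lambda$ with $\im\Lambda>0$, the equation
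\begin{equation}\label{eq:dyson}
\QQ=\big(C_N-\Lambda-\mathcal R_N(\QQ)\big)^{-1}
\end{equation}
has exactly one solution with positive definite imaginary part \cite[Theorem 2.1]{HRS}. We use this fact only to define that solution, $\QQ^\square(\Lambda)$. In \cite{DB} the right-hand side is also projected on the diagonals of its blocks, which leaves it unchanged. Let $\Lambda_\lambda=\diag(-\lambda I_n,0,0,0)$. We write $\QQ^{\square\prime}$ and $\partial_4\QQ^\square$ for the derivatives of $\QQ^\square$ in the directions $\diag(I_n,0,0,0)$ and $\diag(0,0,0,I_p)$.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{hyp:moments} to \ref{hyp:profile} hold, and let $\eta_N>0$ be any sequence tending to zero. Then, for every $\delta>0$,
$$
|E_{train}(\lambda)-E^\square_{train}(\lambda)|+|E_{test}(\lambda)-E^\square_{test}(\lambda)|=O(\eta_N+n^{-1/4+\delta}),
$$
with the following square equivalents.
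\begin{itemize}
\item[-] If $a=0$, then
\begin{align*}
E^\square_{train}(\lambda)&=\lambda^2(\alpha^2s^2+\sigma^2)\,m_n'(-\lambda),\\
E^\square_{test}(\lambda)&=\sigma^2+\alpha^2s^2+b^2(\alpha^2s^2+\sigma^2)\big(m_n(-\lambda)-\lambda m_n'(-\lambda)\big),
\end{align*}
where $m_n$ is the Marchenko--Pastur Stieltjes transform
\begin{equation}\label{eq:mp}
m_n(-\lambda)=\frac2{\ell+\sqrt{\ell^2+4\lambda b^2}},\qquad \ell=\lambda+b^2\Big(\frac mn-1\Big).
\end{equation}
\item[-] If $a\ne0$, then, with all blocks evaluated at $\Lambda_\lambda+\mathbf i\eta_NI_N$,
\begin{align}
E^\square_{train}(\lambda)&=\frac{\lambda^2\alpha^2}{a^2p}\Tr[\QQ^{\square\prime}_{44}]+\frac{\lambda^2\sigma^2}n\Tr[\QQ^{\square\prime}_{11}],\label{eq:sqtrain}\\
E^\square_{test}(\lambda)&=\sigma^2+\frac{b^2\alpha^2}{a^2p}\Tr[\QQ^\square_{44}-\lambda\QQ^{\square\prime}_{44}]+\frac{b^2\sigma^2}n\Tr[\QQ^{\square\prime}_{22}]
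+\frac{a^2\sigma^2}n\Tr[\tilde D\QQ^{\square\prime}_{33}]+\frac{\alpha^2}p\Tr[\tilde D\,\partial_4\QQ^\square_{33}].\label{eq:sqtest}
\end{align}
\end{itemize}
\end{thm}

\begin{rem}[Differences from the printed statement]\label{rem:corr}
The formulas above differ from those of \cite[Theorem 3.3]{DB} in three places.
\begin{itemize}
\item[(i)] There, $\theta_{chaos}(h)$ is defined as $\sum_{k\ge2}\EE\,h^{(k)}(s\xi)/k!$. It must be the number in \eqref{eq:ab}, which is also the value recalled in \cite{DB} for iid data. For $h(x)=x^3-3x$ and $s=1$, the two values are $1$ and $\sqrt6$.
\item[(ii)] The closed form printed for $m_n(-\lambda)$ is negative and must be replaced by \eqref{eq:mp}. If $m/n$ converges, its limit may be used in \eqref{eq:mp} at the cost of an error $o(1)$.
\item[(iii)] In place of the last term of \eqref{eq:sqtest}, the printed formula has
\begin{equation}\label{eq:printed}
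\alpha^2s^2+\frac{\alpha^2}p\Tr\big[\tilde D(\QQ^\square_{34}+I)(\QQ^\square_{43}+I)\big]-\frac{2a\alpha^2}p\Tr\big[\tilde D(\QQ^\square_{43}+I)\big].
\end{equation}
Once the spurious factor $a$ is removed, this equals $\frac{\alpha^2}p\Tr[\tilde D\QQ^\square_{34}\QQ^\square_{43}]$. It still omits the contribution of the off-diagonal entries of the random resolvent block to its Frobenius norm. The omission comes from \cite[Corollary 4.2]{DB}, whose proof bounds a difference from one side only.
\end{itemize}
\end{rem}

\section{Proof of the main results}\label{sec:proofs}

\subsection{A leave-one-out lemma}

The lemma below accepts an approximate solution of the fixed-point equation. This will spare us from solving a separate system for the pooled sample.

\begin{lem}\label{lem:loo}
Let $f_1,\dots,f_k$ be independent random vectors in $\RR^d$. Let $B>0$ and $K_1,\dots,K_k\ge0$ be deterministic symmetric matrices, and let $\kappa\ge0$ and $c_1,\dots,c_k\in(0,1]$. Put
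$$
R=\Big(B+\frac\kappa n\sum_lf_lf_l^\top\Big)^{-1},\qquad M=\Big(B+\frac\kappa n\sum_lc_lK_l\Big)^{-1}.
$$
Let $\omega\ge2$ be an upper bound for $k/n$, $d/n$, $\kappa$, $\|B^{-1}\|$ and all $\|K_l\|$, $1/c_l$. Suppose that $\epsilon\ge n^{-1/2}$ satisfies, for all $l$ and all deterministic real matrices $A$,
\begin{equation}\label{eq:loohyp}
\Big\|\frac1nf_l^\top Af_l-\tr K_lA\Big\|_{L^2}\le\epsilon\|A\|,\qquad \big|c_l(1+\kappa\tr K_lM)-1\big|\le\epsilon .
\end{equation}
Then, for an absolute constant $C$ and all such $l$ and $A$,
$$
\|\tr A(R-M)\|_{L^2}\le\omega^C\epsilon\|A\|,\qquad \Big\|\frac1nf_l^\top Rf_l-c_l\tr K_lM\Big\|_{L^2}\le\omega^C\epsilon .
$$
\end{lem}

\begin{proof}
In this proof, $O(u)$ denotes a variable with $L^2$ norm at most $\omega^Cu$. Let $R_l$ be defined as $R$ but without $f_l$. The matrices $R,R_l,M$ have norm at most $\omega$, and $R_l-R$ has rank at most one. Hence $\tr A(R-R_l)=O(\|A\|/n)$, and the Efron--Stein inequality gives $\tr AR=\EE\tr AR+O(\epsilon\|A\|)$. Since $R_l$ is independent of $f_l$, it follows from \eqref{eq:loohyp} that
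$$
\frac1nf_l^\top AR_lf_l=\EE\tr K_lAR+O(\epsilon\|A\|).
$$
By the Sherman--Morrison formula, $Rf_l=R_lf_l/(1+\frac\kappa nf_l^\top R_lf_l)$. The function $x\mapsto1/(1+\kappa x)$ is $\kappa$-Lipschitz and bounded by one on $\RR_+$. With $c_l'=1/(1+\kappa\,\EE\tr K_lR)\in[\omega^{-C},1]$, we therefore have
\begin{equation}\label{eq:loo1}
\frac1nf_l^\top ARf_l=c_l'\tr K_lAR+O(\epsilon\|A\|).
\end{equation}
Define $M'$ as $M$, with $c_l'$ in place of $c_l$. The identity $M'-R=R(R^{-1}-M'^{-1})M'$ and \eqref{eq:loo1}, applied to $M'A$, give
\begin{equation}\label{eq:loo2}
\tr A(M'-R)=\frac\kappa n\sum_l\Big(\frac1nf_l^\top M'ARf_l-c_l'\tr K_lM'AR\Big)=O(\epsilon\|A\|).
\end{equation}
In particular, $c_l'(1+\kappa\tr K_lM')=1+O(\epsilon)$ for every $l$.

It remains to compare the two approximate solutions. Let $\mu\ge1$ be the largest of all the ratios $c_l/c_l'$ and $c_l'/c_l$. The two cases are symmetric, so suppose that $c_l=\mu c_l'$ for some $l$. We have $M^{-1}\le\mu M'^{-1}$, hence $M\ge M'/\mu$, and for this $l$
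$$
c_l(1+\kappa\tr K_lM)\ge(\mu-1)c_l'+c_l'(1+\kappa\tr K_lM').
$$
Thus $\mu-1=O(\epsilon)$. Consequently $\max_l|c_l-c_l'|$ and $\|M-M'\|$ are $O(\epsilon)$. The two claims now follow from \eqref{eq:loo2} and from \eqref{eq:loo1} with $A=I$.
\end{proof}

\subsection{Quadratic forms in the random features}

Stack the training and test samples into $\bar X\in\RR^{(n+\tilde n)\times p}$ and $\bar Y\in\RR^{n+\tilde n}$, and put
$$
\bar H=(H\ \ \tilde H),\qquad V=\bar X/\sqrt p,\qquad K=a^2VV^\top+b^2I .
$$
Given $\bar X$, the rows of $\bar H$ are independent copies of $f=h(Vw)$, where $w$ is distributed as a row of $W$. We write $\EE_w$ for the expectation given $\bar X$.

\begin{lem}\label{lem:features}
One has $\|V\|\prec1$ and $\|\bar H\|\prec\sqrt n$. Moreover, there is a function $\epsilon_X\prec n^{-1/2}$ of $\bar X$ such that, for all real matrices $A$,
$$
\EE_w\Big(\frac1nf^\top Af-\tr KA\Big)^2\le\epsilon_X^2\|A\|^2 .
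$$
The same holds in the surrogate model.
\end{lem}

\begin{proof}
Let $\zeta=Vw$ and $\Sigma=VV^\top$. The assumptions and the Marcinkiewicz--Zygmund inequality give
\begin{equation}\label{eq:basic}
V_{ij}\prec n^{-1/2},\qquad \Sigma_{ik}-s^2\delta_{ik}\prec n^{-1/2},\qquad \zeta_i\prec1,\qquad \|f\|\prec\sqrt n .
\end{equation}
Applying \eqref{eq:rosenthal} to $V^\top V$, which is a sum over the independent rows of $V$ and satisfies $\|\EE V^\top V\|\le C$, we get $\|V\|\prec1$.

\emph{The mean.} Given $\bar X$, the joint cumulant of $\zeta_{i_1},\dots,\zeta_{i_e}$ equals $\sum_jV_{i_1j}\cdots V_{i_ej}$ times the $e$-th cumulant of $w_1$. It vanishes for $e=1$ and is $O_\prec(n^{1-e/2})$ otherwise. Since $h$ is odd, each monomial of $h(\zeta_i)h(\zeta_k)$ has an even degree $2d$. In the moment--cumulant formula for this monomial, a partition into $u$ blocks contributes $O_\prec(n^{u-d})$. A partition without singletons is either a pairing or has $u\le d-1$. Therefore
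$$
\EE_wf_if_k=P(\Sigma_{ii},\Sigma_{kk},\Sigma_{ik})+O_\prec(n^{-1}),
$$
where the fixed polynomial $P$ collects the pairings. By Wick's formula, $P(x,y,v)=\EE\,h(\xi_1)h(\xi_2)$ for centered jointly Gaussian $\xi_1,\xi_2$ with variances $x,y$ and covariance $v$. In particular,
$$
P(x,y,0)=0,\qquad \partial_vP(s^2,s^2,0)=a^2,\qquad P(s^2,s^2,s^2)=a^2s^2+b^2 .
$$
By \eqref{eq:basic}, the entries of $\EE_wff^\top-K$ are thus $O_\prec(n^{-1})$ off the diagonal and $O_\prec(n^{-1/2})$ on it. Hence
\begin{equation}\label{eq:frob}
\|\EE_wff^\top-K\|_F\prec1,\qquad\text{and so}\qquad \sup_{\|A\|\le1}\big|\tr(\EE_wff^\top-K)A\big|\prec n^{-1/2}.
\end{equation}

\emph{The variance.} We may assume that $A$ is symmetric and $\|A\|\le1$. Let $f^{(j)}$ be obtained from $f$ by setting $w_j=0$, and let $\Delta=\diag(h'(\zeta_i))$. By Taylor's formula and \eqref{eq:basic},
$$
f-f^{(j)}=w_j\Delta Ve_j+\varrho_j,\qquad \|\varrho_j\|\prec n^{-1/2},\qquad \|f-f^{(j)}\|\prec1,
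$$
where $(e_j)$ is the canonical basis of $\RR^p$. Consequently
$$
|f^\top Af-f^{(j)\top}Af^{(j)}|\le2|w_j|\,|(V^\top\Delta Af)_j|+2\|f\|\|\varrho_j\|+\|f-f^{(j)}\|^2 .
$$
The sum over $j$ of the squares of these differences is at most
$$
12\max_jw_j^2\,\|V\|^2\|\Delta\|^2\|f\|^2+\sum_j\big(12\|f\|^2\|\varrho_j\|^2+3\|f-f^{(j)}\|^4\big)\prec n,
$$
a bound that does not involve $A$. The Efron--Stein inequality and \eqref{eq:frob} give the claim on quadratic forms.

\emph{The norm.} By \eqref{eq:frob}, $\|\EE_wff^\top\|\prec1$. Apply \eqref{eq:rosenthal}, given $\bar X$, to $\bar H^\top\bar H$ written as a sum over the rows of $\bar H$. Since $\|f\|^2\prec n$, this gives $\|\bar H\|^2\prec n$.

In the surrogate model, $f$ has the law $\mathcal N(0,K)$ given $\bar X$. Then $f^\top Af$ has mean $\Tr KA$ and variance at most $2\|K\|^2\|A\|_F^2$, and the last step is unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reduced}}

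We first compute the optimal value \eqref{eq:Phi}. From now on, the features are used only through the conditional independence of the rows of $\bar H$ and Lemma~\ref{lem:features}, so the arguments also cover the surrogate model.

\begin{prop}\label{prop:value}
There is $c>0$ such that, for every $\delta>0$ and uniformly for $|\nu-\lambda|\le c$ and $0\le t\le c$,
$$
\Phi(\nu,t)=\sigma^2t+\Psi(\lambda-\nu,\,b^2t,\,t\tilde d,\,0)+O\big(n^\delta(t^2+n^{-1/2})\big).
$$
\end{prop}

\begin{proof}
By continuity at fixed $n$, it suffices to treat $t>0$. Put
$$
B=\diag\Big(\nu I_n,\frac{\tilde n}{nt}I_{\tilde n}\Big),\qquad R=\Big(B+\frac1n\bar H^\top\bar H\Big)^{-1},\qquad G=\alpha^2VV^\top+\sigma^2I ,
$$
so that $\|B^{-1}\|\le C$. The function minimized in \eqref{eq:Phi} is $\frac1n(\bar Y-\bar H^\top\theta)^\top B^{-1}(\bar Y-\bar H^\top\theta)+\|\theta\|^2$. Its minimum is $\frac1n\bar Y^\top R\bar Y$, attained at $\theta=\bar HR\bar Y/n$. Since $\EE[\bar Y\bar Y^\top\mid\bar X,\bar H]=G$, we obtain
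\begin{equation}\label{eq:trace}
\Phi(\nu,t)=\EE\tr GR .
\end{equation}
Let $q_i,r,\tau_j,\rho,g_j$ be given by Lemma~\ref{lem:fixed} at $z=(\lambda-\nu,b^2t,t\tilde d,0)$. By \eqref{eq:system} and \eqref{eq:aux}, $r$ and the $g_j$ lie in $[1/C,1]$. Denoting by $\chi_1,\dots,\chi_p$ the columns of $\bar X$, we introduce the intermediate matrix
$$
R_X=\Big(B+\frac mn\,rK\Big)^{-1}=\Big(B+\frac mn\,b^2rI+\frac{a^2\rho}n\sum_{j=1}^p\chi_j\chi_j^\top\Big)^{-1}.
$$

\emph{Averaging over the data.} The vectors $\chi_j$ are independent, with bounded diagonal covariance matrices $K_j$. Their entries are independent and centered with bounded fourth moments, so $\Var(\chi_j^\top A\chi_j)\le C\|A\|_F^2\le Cn\|A\|^2$. Consider the diagonal matrix
$$
M=\Big(B+\frac mn\,b^2rI+\frac{a^2\rho}n\sum_jg_jK_j\Big)^{-1}.
$$
By \eqref{eq:system}, its first $n$ diagonal entries are the $q_i$. The remaining ones equal $(\frac{\tilde n}{nt}+O(1))^{-1}=\frac{nt}{\tilde n}+O(t^2)$. Hence
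$$
\tr M=t+\frac1n\sum_iq_i+O(t^2),\qquad \tr K_jM=\tau_j+O(t^2).
$$
By the definition of $g_j$, Lemma~\ref{lem:loo} applies to $R_X$ with $\kappa=a^2\rho$, $c_j=g_j$, a constant $\omega$, and $\epsilon=C(t^2+n^{-1/2})$. It gives, with errors measured in $L^2$,
\begin{equation}\label{eq:RX}
\tr R_X=t+\frac1n\sum_iq_i+O(\epsilon),\qquad
\tr VV^\top R_X=\frac1p\sum_j\frac1n\chi_j^\top R_X\chi_j=\frac1p\sum_j\tau_jg_j+O(\epsilon).
\end{equation}
Both $G$ and $K$ are linear combinations of $VV^\top$ and $I$. The definition of $\Psi$ and the second equation of \eqref{eq:system} therefore turn \eqref{eq:RX} into
\begin{equation}\label{eq:GK}
\EE\tr GR_X=\sigma^2t+\Psi(z)+O(\epsilon),\qquad \|r(1+\tr KR_X)-1\|_{L^2}=O(\epsilon).
\end{equation}

\emph{Averaging over the features.} Given $\bar X$, apply Lemma~\ref{lem:loo} to the $m$ rows of $\bar H$, with $\kappa=1$, $K_l=K$ and $c_l=r$. The matrix called $M$ in the lemma is now $R_X$. By Lemma~\ref{lem:features}, we may take $\omega=C+\|K\|\prec1$ and the tolerance
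$$
\epsilon'=n^{-1/2}+\epsilon_X+|r(1+\tr KR_X)-1| .
$$
As $\|G\|\prec1$, the Cauchy--Schwarz inequality and \eqref{eq:GK} yield
$$
|\EE\tr G(R-R_X)|\le\EE\big[\omega^C\|G\|\,\epsilon'\big]=O(n^\delta\epsilon).
$$
Together with \eqref{eq:trace} and \eqref{eq:GK}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reduced}]
Let $J(\theta)=\LL(\theta)/\lambda+\|\theta\|^2$, and let $F$ be either $\LL$ or $\tilde\LL$. For all $u\in\RR^m$, convexity gives $J(\hat\theta_\lambda+u)\ge J(\hat\theta_\lambda)+\|u\|^2$ and $F(\hat\theta_\lambda+u)\ge F(\hat\theta_\lambda)+u^\top\nabla F(\hat\theta_\lambda)$. It follows that, for $t>0$,
$$
0\le F(\hat\theta_\lambda)-\frac{\min(J+tF)-\min J}t\le\frac t4\|\nabla F(\hat\theta_\lambda)\|^2 .
$$
From $\|\hat\theta_\lambda\|^2\le J(0)=\|Y\|^2/(n\lambda)$ we get
$$
\|\nabla F(\hat\theta_\lambda)\|^2\le C\Big(1+\frac{\|\bar H\|^2}n\Big)^2\,\frac{\|\bar Y\|^2}n .
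$$
Integrating first over $\beta_*$ and the noise replaces $\|\bar Y\|^2/n$ by $\tr G$. By Lemma~\ref{lem:features}, the right-hand side thus has expectation $O(n^\delta)$. We conclude that
$$
E_{train}(\lambda)=\frac{\Phi\big(\frac\lambda{1+\lambda t},0\big)-\Phi(\lambda,0)}t+O(n^\delta t),\qquad
E_{test}(\lambda)=\frac{\Phi(\lambda,t)-\Phi(\lambda,0)}t+O(n^\delta t).
$$
The function $\Psi$ is holomorphic and bounded on a polydisc of constant radius. Cauchy's estimate on the complex line through $z$ gives $\Psi(z)=\Psi(0)+\nabla\Psi(0)^\top z+O(\|z\|_\infty^2)$. Insert Proposition~\ref{prop:value} in the two difference quotients, and use $\lambda-\frac\lambda{1+\lambda t}=\lambda^2t+O(t^2)$. We obtain the announced expressions with an error $O(n^\delta(t+n^{-1/2}/t))$. The choice $t=n^{-1/4}$ ends the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Only a change of notation remains. If $(q,r)$ solves \eqref{eq:system} at $z=0$, then $(\mu q,r/\mu)$ solves it at $z=(\lambda-\lambda/\mu,\mu-1,0,0)$, with $\tau_jg_j$ multiplied by $\mu$. Differentiating at $\mu=1$ gives, at $z=0$,
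\begin{equation}\label{eq:scaling}
\partial_2q_i=q_i-\lambda\partial_1q_i,\qquad \partial_2(\tau_jg_j)=\tau_jg_j-\lambda\partial_1(\tau_jg_j).
\end{equation}

\subsubsection{The case $\theta_{lin}(h)=0$}

Here $g_j=1$, and the $q_i$ have a common value $q$ that does not depend on $z_3$. By Assumption~\ref{hyp:profile},
$$
\Psi(z)=(\sigma^2+\alpha^2s^2)\,q+\frac{\alpha^2}p\sum_jz_{3,j},\qquad \partial_3\Psi=\alpha^2s^2 .
$$
For $z_2=0$, the system reads $1/q=\lambda-z_1+\frac mnb^2/(1+b^2q)$. Its positive root is $q=m_n(z_1-\lambda)$. The result follows from Theorem~\ref{thm:reduced} and \eqref{eq:scaling}.

\subsubsection{The case $\theta_{lin}(h)\ne0$}

Put $\Lambda(z)=\Lambda_\lambda+\diag(z_1I_n,\,z_2I_m,\,a^2\diag(z_3),\,z_4I_p)$ and
$$
\QQ(z)=\begin{pmatrix}\diag(q_i)&0&0&0\\0&-rI_m&0&0\\0&0&-\diag(\rho g_j)&-\diag(g_j)\\0&0&-\diag(g_j)&a^2\diag(\tau_jg_j)\end{pmatrix}.
$$
This matrix solves \eqref{eq:dyson} with $\Lambda=\Lambda(z)$. For the first two blocks this is \eqref{eq:system}, and for the others it is the identity
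$$
\begin{pmatrix}-a^2\tau_j&-1\\-1&\rho\end{pmatrix}^{-1}=g_j\begin{pmatrix}-\rho&-1\\-1&a^2\tau_j\end{pmatrix}.
$$
Moreover,
\begin{equation}\label{eq:PsiQ}
\Psi=\frac{\sigma^2}n\Tr\QQ_{11}+\frac{\alpha^2}{a^2p}\Tr\QQ_{44}.
\end{equation}

The derivatives of $\QQ$ have a symmetry. Suppose that a variation of $z$ moves the diagonal of $\Lambda$ with velocity $u$, and the diagonal of $\QQ$ with velocity $\dot u$. Differentiating \eqref{eq:dyson} gives $\dot u=\Pi(u+S\dot u)$, where $\Pi$ is the entrywise square of $\QQ$. For a second variation $(v,\dot v)$,
$$
v^\top\dot u=(v+S\dot v)^\top\Pi(u+S\dot u)-\dot v^\top S\dot u=u^\top\dot v,
$$
because $\Pi$ and $S$ are symmetric. In particular,
\begin{equation}\label{eq:recip}
\partial_2\Tr\QQ_{11}=\Tr[\partial_1\QQ_{22}],\qquad
\partial_3\Tr\QQ_{11}=a^2\Tr[\tilde D\,\partial_1\QQ_{33}],\qquad
\partial_3\Tr\QQ_{44}=a^2\Tr[\tilde D\,\partial_4\QQ_{33}].
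\end{equation}
By \eqref{eq:scaling}, \eqref{eq:PsiQ} and \eqref{eq:recip}, the expressions of Theorem~\ref{thm:reduced} are exactly \eqref{eq:sqtrain} and \eqref{eq:sqtest}, with $\QQ$ and its derivatives at $z=0$ in place of those of $\QQ^\square$.

Finally, suppose that all coordinates of $z$ have positive imaginary part. By Lemma~\ref{lem:fixed}, the diagonal entries $1/q_i$, $-1/r$, $-a^2\tau_j$, $\rho$ of $\QQ(z)^{-1}$ have negative imaginary part, and its other entries are real. So $\im\QQ(z)>0$, and $\QQ(z)=\QQ^\square(\Lambda(z))$ on this open set. The point $\Lambda_\lambda+\mathbf i\eta_NI_N$ corresponds to such a $z$ with $\|z\|_\infty=O(\eta_N)$. By Cauchy's estimates, the entries of $\QQ$, $\partial_1\QQ$ and $\partial_4\QQ$ at this point are within $O(\eta_N)$ of their values at $0$. This proves Theorem~\ref{thm:main}.\qed

\section{An explicit example}\label{sec:example}

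Take $h(x)=x$, $n=m=p=\tilde n$, Gaussian entries, $\gamma_{ij}=\tilde\gamma_{ij}=1$ and $\lambda=1/4$. Then $a=1$, and $\theta_{chaos}(h)=0$ under either definition. The only difference between the two versions of the test risk is therefore between \eqref{eq:printed} and the last term of \eqref{eq:sqtest}.

At $z=(0,0,t\tilde d,0)$, the solution does not depend on $i$ or $j$, and the system gives $1-r=r\tau g=1-g$. Hence
$$
r=g,\qquad q=\frac1{\lambda+g^2},\qquad \tau g=\frac1g-1,\qquad t=\tau-q=\frac{1-g}{g^2}-\frac1{\lambda+g^2}.
$$
At $t=0$ we find $g=1/2$, $dt/dg=-8$ and $d(\tau g)/dg=-4$. By \eqref{eq:recip}, the last term of \eqref{eq:sqtest} tends to $\alpha^2\partial_3(\tau g)=\alpha^2/2$. On the other hand, \eqref{eq:printed} tends to $\alpha^2g^2=\alpha^2/4$. The printed formula thus underestimates the limiting test risk by $\alpha^2/4$.

The discrepancy can also be seen without our theorem. For general $\lambda$, the same computation gives $g+g^3/\lambda=1$, and the two candidate coefficients of $\alpha^2$ are
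$$
\frac1{3-2g}=1-\frac2\lambda+\frac{10}{\lambda^2}+O(\lambda^{-3}),\qquad g^2=1-\frac2\lambda+\frac7{\lambda^2}+O(\lambda^{-3}).
$$
The exact coefficient is $\frac1p\EE\|(I+A_1A_2/\lambda)^{-1}\|_F^2$, where $A_1=W^\top W/p$ and $A_2=X^\top X/n$. In its expansion, $\lambda^{-2}$ is multiplied by $2\,\EE\tr(A_1A_2)^2+\EE\tr A_1^2A_2^2$. By the usual moments of independent Wishart matrices, this tends to $2\cdot3+4=10$, in agreement with Theorem~\ref{thm:main}.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

\subsection{Proof of Lemma \ref{lem:fixed}}

In the coordinates $x=(\log q_1,\dots,\log q_n,\log r)$, the system reads $x=T(x,z)$. The components of $T$ are minus the logarithms of the right-hand sides of \eqref{eq:system}. All norms below are sup norms or the associated operator norms.

\emph{The solution at $z=0$.} Let $\mathcal K\subset\RR^{n+1}$ be the closed convex set on which $q_i\le1/\lambda$ for all $i$ and $r\le1$. The map $T(\cdot,0)$ sends $\RR^{n+1}$ into $\mathcal K$. Each right-hand side has the form $\lambda+F$ or $1+F$, with $0\le F\le C$ on $\mathcal K$. Multiply each of $q_1,\dots,q_n,r$ by a factor in $[e^{-u},e^u]$. Then $\rho$ and $\tau_j$ are multiplied by factors in this interval, and so are
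\begin{equation}\label{eq:harmonic}
\rho g_j=(\rho^{-1}+a^2\tau_j)^{-1}\qquad\text{and}\qquad \tau_jg_j=(\tau_j^{-1}+a^2\rho)^{-1},
\end{equation}
the latter being zero if $\tau_j=0$. The same is therefore true of $F$, whence $\sum_k|\partial F/\partial x_k|\le F$. Since $F/(\lambda+F)$ and $F/(1+F)$ stay away from one, $\|D_xT(x,0)\|\le1-c_0$ on $\mathcal K$ for a constant $c_0>0$. Banach's theorem gives a unique real fixed point $x^0$.

\emph{The holomorphic extension.} Move $(x,z)$ from $(x^0,0)$ by a complex vector of small norm $u$. All sums in \eqref{eq:system} and \eqref{eq:aux} have bounded total weight, so $\tau_j,\rho,g_j$ and the right-hand sides move by $O(u)$. At $(x^0,0)$ the right-hand sides are at least $\min(\lambda,1)$. Thus $T-x^0$ is holomorphic and bounded on a polydisc of constant radius about $(x^0,0)$. Cauchy's estimates along complex lines show that $T$ and $D_xT$ are $C$-Lipschitz on a smaller such polydisc. We can therefore choose constants $u_1$, and then $u_0\le u_1$, such that
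$$
\|D_xT(x,z)\|\le1-\frac{c_0}2,\qquad \|T(x^0,z)-x^0\|\le\frac{c_0u_1}2\qquad\text{whenever }\|x-x^0\|\le u_1,\ \|z\|\le u_0 .
$$
For these $z$, the map $T(\cdot,z)$ is a contraction of the ball $\|x-x^0\|\le u_1$. Its iterates from $x^0$ converge, uniformly in $z$, to the only solution in this ball. This solution is holomorphic and satisfies the stated bounds. For real $z$ the iterates are real, so that $q_i,r>0$.

\emph{The imaginary parts.} Let all coordinates of $z$ have positive imaginary part, and suppose that $\im q_i\ge0\ge\im r$ for all $i$. Then $\im\tau_j>0>\im\rho$, and \eqref{eq:harmonic} gives $\im(\tau_jg_j)>0>\im(\rho g_j)$. By \eqref{eq:system}, the next iterate satisfies $\im q_i>0>\im r$. The weak inequalities hold at $x^0$, hence along the iteration and at the fixed point. One more application of $T$ makes them strict.\qed

\begin{thebibliography}{99}

\bibitem{AP} B.~Adlam and J.~Pennington. The neural tangent kernel in high dimensions: triple descent and a multi-scale theory of generalization. In \emph{ICML}, 2020.

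\bibitem{BZ} Z.~Bai and W.~Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica}, 18, 2008.

\bibitem{BDM} J.~Bigot, I.-M.~Dabo and C.~Male. High-dimensional analysis of ridge regression for non-identically distributed data with a variance profile. arXiv:2403.20200, 2024.

\bibitem{BM} J.~Bigot and C.~Male. Freeness over the diagonal and outliers detection in deformed random matrices with a variance profile. \emph{Inf. Inference}, 10, 2021.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CGT} R.~Y.~Chen, A.~Gittens and J.~A.~Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Inf. Inference}, 1, 2012. arXiv:1109.1637.

\bibitem{CHD} R.~Couillet, J.~Hoydis and M.~Debbah. Random beamforming over quasi-static and fading channels: a deterministic equivalent approach. arXiv:1011.3717, 2010.

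\bibitem{DB} I.-M.~Dabo and J.~Bigot. High-dimensional ridge regression with random features for non-identically distributed data with a variance profile. arXiv:2504.03035, 2025.

\bibitem{DM} I.~Dabo and C.~Male. A traffic approach for profiled Pennington--Worah matrices. arXiv:2409.13433, 2024.

\bibitem{EK} N.~El~Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.}, 38, 2010.

\bibitem{FW} Z.~Fan and Z.~Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. In \emph{NeurIPS}, 2020.

\bibitem{HLN} W.~Hachem, P.~Loubaton and J.~Najim. Deterministic equivalents for certain functionals of large random matrices. \emph{Ann. Appl. Probab.}, 17, 2007.

\bibitem{HRS} J.~W.~Helton, R.~Rashidi~Far and R.~Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{Int. Math. Res. Not.}, 2007. arXiv:math/0703510.

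\bibitem{HL} H.~Hu and Y.~M.~Lu. Universality laws for high-dimensional learning with random features. \emph{IEEE Trans. Inform. Theory}, 69, 2023.

\bibitem{HYLA} K.~H.~Huang, H.~Ye, S.~Laha and M.~Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041, 2026.

\bibitem{Jacot} A.~Jacot, B.~\c{S}im\c{s}ek, F.~Spadaro, C.~Hongler and F.~Gabriel. Implicit regularization of random feature models. In \emph{ICML}, 2020.

\bibitem{LVP} H.~Latourelle-Vigeant and E.~Paquette. Dyson equation for correlated linearizations and test error of random features regression. arXiv:2312.09194, 2023.

\bibitem{LLC} C.~Louart, Z.~Liao and R.~Couillet. A random matrix approach to neural networks. \emph{Ann. Appl. Probab.}, 28, 2018.

\bibitem{MaM} R.~Ma and T.~Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.

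\bibitem{MM} S.~Mei and A.~Montanari. The generalization error of random features regression: precise asymptotics and the double descent curve. \emph{Comm. Pure Appl. Math.}, 75, 2022.

\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

\bibitem{SCDL} D.~Schr\"oder, H.~Cui, D.~Dmitriev and B.~Loureiro. Deterministic equivalent and error universality of deep random features learning. arXiv:2302.00401, 2023.

\bibitem{Yates} R.~D.~Yates. A framework for uplink power control in cellular radio systems. \emph{IEEE J. Sel. Areas Commun.}, 13, 1995.

\end{thebibliography}
\end{document}
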